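# No oblivious mixing beats a random rotation: the optimality of the Randomized Hadamard Transform in distributed regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distributed least squares splits $n$ observations of $p$ features among $K$ machines and averages the local fits. Zhang and Yang proposed mixing the rows by a Randomized Hadamard Transform (RHT) before splitting them. We ask whether someone who knows the distribution of the data could design a better orthogonal mixing. For every design with exchangeable rows, every orthogonal matrix independent of it, and all averaging weights, we prove that the expected relative efficiency for estimating the regression function is at most $\frac{n-Kp}{n-p}+O(p^{-1/30})$. The constant is absolute, $K$ is arbitrary, and there are no moment or incoherence conditions. A Haar rotation attains this ceiling, so it is asymptotically optimal for each distribution separately, and not only in the worst case. For Gaussian mixture data with $p$ proportional to $n$, we determine all optimal mixings. The RHT followed by a random partition is optimal, whereas the RHT followed by a partition into consecutive blocks is not. The main proof compares two determinants that differ by one transposition of rows.

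## 1. INTRODUCTION

When a regression is too large for one machine, a standard remedy is to fit blocks of rows separately and average the results. Dobriban and Sheng [5] showed that the efficiency of this procedure, relative to ordinary least squares (OLS) on all the data, is asymptotically
$$E_*=\frac{n-Kp}{n-p}$$
for Marchenko–Pastur designs, and that elliptical designs do worse. Zhang and Yang [14] proposed applying the RHT before partitioning. For a Gaussian Mixture Model (GMM) with fixed $p$ they showed that the efficiency tends to one, and they left proportional $p$ open.

Much is known about particular transforms. Haar and Hadamard sketches have the same limiting spectrum [1, 4, 11], which leads again to $E_*$. Epperly and Webber [6] proved that the Haar sketch is minimax optimal for sketched least squares. A minimax theorem gives each competing transform one bad input. It leaves room for a transform that does much better on the distribution at hand, as one might expect for sparse, clustered or heavy-tailed data.

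Our main contribution is to show that no such transform exists for estimating the regression function, whatever the distribution. Our second contribution is to characterize the transforms that reach $E_*$ under the GMM, and to bound from below the loss of all the others. In short, knowing the distribution does not help one choose the mixing.

The closest bounds we know that hold for every design concern unmixed rows. Mourtada [13] proved by a leave-one-out argument that the Gaussian design is nearly the most favorable one. Haikin, Zamir and Gavish [7] proved that the MANOVA law asymptotically minimizes the spectral moments of orders two to four of a random subset of a unit-norm frame. In both works the estimator receives original rows. Here it receives arbitrary linear combinations of them, which are neither independent nor exchangeable.

Our intuition comes from freeness over the diagonal [2] and from Heinävaara's comparison of classical and free convolution [8]. Marcus, Spielman and Srivastava [12] used random swaps to compute expected determinants over permutations. We use swaps to control the trace of an inverse, which an expected determinant does not determine.

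## 2. MAIN RESULT: A CEILING FOR EVERY OBLIVIOUS MIXING

Let $Y=X\beta+\varepsilon$, where $X\in\mathbb R^{n\times p}$ has full column rank and $\varepsilon\sim\mathcal N(0,I_n)$ is independent of everything else. Let $n=Km$ with $K\ge2$ and $m\ge p$.

A *mixer* is an orthogonal $n\times n$ matrix $W$, possibly random, that is independent of $X$. Split it into blocks $W_1,\dots,W_K$ of $m$ rows. Machine $i$ computes the OLS estimate $\hat\beta_i$ from $(W_iX,W_iY)$. The final estimate is $\sum_iw_i\hat\beta_i$, where the scalar weights sum to one and may depend on $X$ and $W$. Write
$$Q_i=W_i^\top W_i,\qquad U=X(X^\top X)^{-1/2},\qquad M_i=U^\top Q_iU .$$
Relative efficiency is the risk of global OLS divided by the risk of the average, given $X$ and $W$.

**Lemma 1** (Dobriban and Sheng [5, Section 3.2]). *For the losses $|X(\hat\beta-\beta)|^2$ and $|\hat\beta-\beta|^2$ respectively, put*
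$$\tau_i^{F}=\frac{\operatorname{tr}M_i^{-1}}p,\qquad \tau_i^{R}=\frac{\operatorname{tr}(X^\top Q_iX)^{-1}}{\operatorname{tr}(X^\top X)^{-1}} .$$
*The efficiency is $\sum_i1/\tau_i\le1$ with optimal weights, and $K^2/\sum_i\tau_i$ with equal weights.*

Following [5], we call the two efficiencies FE and RE. A singular machine has $\tau_i=\infty$.

**Theorem 1.** *There is an absolute constant $C_0$ such that, whenever the rows of $X$ are exchangeable, every mixer and every choice of weights satisfy*
$$\mathbb E\,\mathrm{FE}\le\frac{n-Kp}{n-p}+C_0\,p^{-1/30}.$$
*A Haar mixer with optimal weights satisfies $\mathbb E\,\mathrm{FE}\ge\frac{n-Kp}{n-p}-\frac2p$.*

The theorem covers i.i.d. rows from any distribution that gives full rank. It also covers any fixed dataset presented in random order. In that case the mixer may depend on everything about the dataset except the order.

### 2.1 One machine at a time

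**Theorem 2.** *Let $2\le p\le m\le n$ and $p\le n/2$. Let $U\in\mathbb R^{n\times p}$ and $V\in\mathbb R^{n\times m}$ be any matrices with orthonormal columns. For a uniform permutation matrix $\Pi$, put $M=U^\top\Pi^\top VV^\top\Pi U$. Then*
$$\mathbb E\,\frac{p}{\operatorname{tr}M^{-1}}\le\frac{m-p}{n-p}+C_0\,\frac mn\,p^{-1/30}.$$

Exchangeability gives $U\overset d=\Pi U$. The upper bound in Theorem 1 therefore follows by conditioning on $(U,W)$ and summing over $V=W_i^\top$. For $p=1$ it is trivial.

For a Haar mixer and $m\ge p+2$, the matrix Beta law gives $\mathbb E\tau_i^F=\frac{n-p-1}{m-p-1}$ (see [6]). Jensen's inequality then gives $\mathbb E\,\mathrm{FE}\ge E_*-\frac K{n-p}\ge E_*-\frac2p$. If $m\le p+1$, then $E_*\le2/p$ and there is nothing to prove.

Theorem 2 has two further consequences.

★ Unequal machine sizes $m_i\ge p$ do not help, since the bounds still sum to $E_*+C_0p^{-1/30}$.

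★ It applies to every sketching matrix of rank $m$, orthogonal or not. Let $V$ span its row space. By Gauss–Markov, every linear unbiased estimate of $X\beta$ from the sketch has risk at least $\operatorname{tr}M^{-1}$. On every dataset in random order, sketching therefore multiplies the expected risk by at least $(1-o(1))\frac{n-p}{m-p}$ when $p\to\infty$ and $m/p$ stays away from one. This is uniform in $n$.

### 2.2 The mixers that reach the ceiling

**Definition 1.** The *coherence* of a mixer is $\chi(W)=\frac1K\sum_i\chi(Q_i)$, where
$$\chi(Q)=\frac1n\sum_j\Big(Q_{jj}-\frac1K\Big)^2+\frac1n\sum_{j\ne l}Q_{jl}^4 .$$

**Theorem 3.** *Fix $K\ge2$, $a_2\in(0,1)$ and $c>1$, and let $p/n\to\gamma\in(0,1/K)$. Let the rows of $X$ be i.i.d. from the GMM*
$$(1-a_2)\,\mathcal N(0,\Sigma)+a_2\,\mathcal N(\mu_2,c\Sigma),$$
*where $\Sigma\succ0$ and $\mu_2$ may depend arbitrarily on $n$. Let $\mathcal E$ be FE or RE, with optimal or equal weights. For RE, assume $\|\Sigma^{-1}\|=o(\operatorname{tr}\Sigma^{-1})$.*

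1. *There is $\kappa=\kappa(K,a_2,c,\gamma)>0$ such that every sequence of mixers satisfies $\mathcal E\le E_*-\kappa\,\chi(W)+o_P(1)$.*
2. *If $\chi(W)\to0$ in probability, then $\mathcal E=E_*+o_P(1)$.*

### 2.3 The RHT and uniform sampling compared

**Remark 1.** Let $H_n$ be the normalized Sylvester–Hadamard matrix and $D$ a diagonal matrix of random signs. Sections 5.3 and 6.2 verify the following values.

| Mixer | Coherence | Optimal under the GMM |
|---|---|---|
| Uniform partition, $W=\Pi$ | $(K-1)/K^2$ | No |
| RHT with consecutive blocks, $W=H_nD$ | $(K-1)/K^4$ | No |
| RHT with uniform partition, $W=\Pi H_nD$ | $\mathbb E\chi\le3/n$ | Yes |

For general exchangeable designs in the proportional regime, the last mixer gives $M_i$ the same limiting spectrum as a Haar mixer [1, 11]. It thus reaches the ceiling whenever the least eigenvalues of the $M_i$ stay away from zero.

## 3. THE INTUITION BEHIND THE CEILING

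The following identity is proved in Appendix A.1.

**Lemma 2.** *Let $x,y\ge0$ be independent bounded random variables, let $(x',y')$ be an independent copy, and put $w=1/(1+xy)$. Then*
$$\mathbb E[xw]\,\mathbb E[yw]-\mathbb E[w]\,\mathbb E[xyw]=\frac14\,\mathbb E\frac{(x-x')^2(y-y')^2}{(1+xy)(1+xy')(1+x'y)(1+x'y')} .$$

The rest of this section is motivation only. The permutation matches each row of $U$ with a row of $V$. Each matched pair has two leave-one-out leverages, $x$ on the data side and $y$ on the mixer side. Because the matching is random, these should be nearly independent. Formal resolvent identities give
$$n\mathbb E[xyw]=p,\quad n\mathbb E[w]=n-p,\quad n\mathbb E[yw]=m-p,\quad n\mathbb E[xw]=\operatorname{tr}M^{-1}.$$
Lemma 2 then suggests $\operatorname{tr}M^{-1}\ge p(n-p)/(m-p)$, with equality when either side is constant. The best a mixer can do is to make its own side constant.

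Under the GMM these identities can be justified (Section 5). For arbitrary $U$ and $V$ the leverages need not be bounded or have limits, so we argue differently.

## 4. PROOF OF THEOREMS 1 AND 2 (MAIN RESULT)

It remains to prove Theorem 2. In this section $\lesssim$ and $O(\cdot)$ hide only absolute constants. Put
$$\eta=p^{-1/30},\qquad\theta=\eta^{-2},\qquad s=\frac{\theta n}m,\qquad\nu=\frac{\theta p}n,\qquad q=\frac nm\cdot\frac p{\operatorname{tr}M^{-1}} .$$
We must show that $\mathbb Eq\le\frac{1-p/m}{1-p/n}+O(\eta)$.

For an $m\times p$ matrix $C$ with singular values $\sigma_j$, define
$$Z(C)=\det(I+C^\top C),\qquad\rho(C)=\sum_j\frac{\sigma_j^2}{1+\sigma_j^2},$$
$$R=(I_p+C^\top C)^{-1},\qquad\tilde R=(I_m+CC^\top)^{-1},\qquad L=CR .$$
Then $\|R\|,\|\tilde R\|\le1$ and $\|L\|\le\frac12$. Also $\operatorname{tr}R=p-\rho$, $\operatorname{tr}\tilde R=m-\rho$ and $\operatorname{tr}C^\top L=\rho$. Write $\|\cdot\|_*$ for the nuclear norm. Appendix A.2 proves the next lemma.

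**Lemma 3.**

(a) $Z(C+vu^\top)/Z(C)=(1+v^\top Lu)^2+(u^\top Ru)(v^\top\tilde Rv)$.

(b) $|\rho(C)-\rho(C')|\le\min\{\|C-C'\|_*,\operatorname{rank}(C-C')\}$.

The proof shows that the quadratic
$$f(\rho)=s(p-\rho)(m-\rho)-\rho(n-\rho)$$
is almost nonnegative at $\rho(\sqrt s\,V^\top\Pi U)$. Note that $|f'|\le3\theta n$ on $[0,p]$.

### 4.1 Random matching and concentration

Subtract from each row of $\sqrt s\,U$ the mean row, and list the results in uniformly random order as $u_1,\dots,u_n$. Independently, do the same with $V$ to obtain $v_1,\dots,v_n$. Then
$$\sum_ju_ju_j^\top\preceq sI,\qquad\sum_jv_jv_j^\top\preceq I,\qquad\mathbb E|u_1|^2\le\frac{sp}n,\qquad\mathbb E|v_1|^2\le\frac mn. \tag{4.1}$$
The product of the last two bounds is $\nu$.

Put $C_k=\sum_{j\le k}v_ju_j^\top$, and let $C_*$ be the full sum formed from the uncentered rows. We may identify $C_*^\top C_*$ with $sM$. The difference $C_*-C_n$ has rank at most one.

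Centering gives $\mathbb E\,u_1^\top u_2=-\mathbb E|u_1|^2/(n-1)$, and likewise for $v$. For any fixed set $J$ of $k$ indices, it follows that
$$\mathbb E\Big|\sum_{j\in J}u_j\Big|^2=\frac{k(n-k)}{n-1}\mathbb E|u_1|^2,\qquad\mathbb E\Big\|\sum_{j\in J}v_ju_j^\top\Big\|_F^2\le2k\nu. \tag{4.2}$$
The first identity also holds for $v$.

**Theorem 4** (Spectral gap of random transpositions [3]). *For a uniform permutation $\pi$ of $n$ points and any real function $F$,*
$$\operatorname{Var}F(\pi)\le\frac1{4n}\sum_{i\ne j}\mathbb E\big(F(\pi\circ(i\,j))-F(\pi)\big)^2 .$$

Exchanging $v_i$ and $v_j$ adds $-(v_i-v_j)(u_i-u_j)^\top$ to $C_n$. Hence every function $F$ that is 1-Lipschitz for the nuclear norm satisfies
$$\operatorname{Var}F(C_n)\le4\theta p. \tag{4.3}$$

We also need a crude bound on $q$. By interlacing and the power mean inequality,
$$\operatorname{tr}M^{-1}\ge s\sum_{j<p}\sigma_j(C_n)^{-2}\ge\frac{s(p-1)^3}{\|C_n\|_*^2}.$$
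With $\Psi=\|C_n\|_*/(p\sqrt\theta)$, this and (4.2)–(4.3) give
$$q\le8\Psi^2,\qquad\mathbb E\Psi^2\le2,\qquad\operatorname{Var}\Psi\le4/p. \tag{4.4}$$
In particular $\mathbb Eq\le16$, so we may assume that $p$ exceeds a large absolute constant.

### 4.2 The transposition inequality

We set aside a small fraction of the pairs, which will provide independence in Section 4.3. Put
$$\epsilon=\eta^8,\qquad\ell=\lceil\epsilon n\rceil,\qquad N=n-\ell,\qquad t=\eta^{-4}.$$
Then $\ell\le2\epsilon n$ and $N\ge n/2$. Evaluate $R,\tilde R,L,\rho$ at $C=C_N$. For $i,j\le N$ write
$$a_{ij}=u_i^\top Ru_j,\qquad b_{ij}=v_i^\top\tilde Rv_j,\qquad l_{ij}=v_i^\top Lu_j .$$
We have $a_{ii},b_{ii}\ge0$, and by (4.1)
$$\sum_ia_{ii}\le s(p-\rho),\qquad\sum_ib_{ii}\le m-\rho,\qquad\sum_il_{ii}=\rho .$$
Define
$$\Gamma=a_{11}b_{22}+a_{22}b_{11}-l_{11}(1-l_{22})-l_{22}(1-l_{11}).$$
The $N$ pairs are exchangeable, so summing over distinct indices gives
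$$\tfrac12N(N-1)\,\mathbb E\Gamma\le\mathbb E\big[s(p-\rho)(m-\rho)-(N-1)\rho+\rho^2\big]\le\mathbb Ef(\rho)+(\ell+1)p. \tag{4.5}$$

Let $C'$ be obtained by exchanging $v_1$ and $v_2$. Put $r=Z(C')/Z(C)$ and $h=l_{12}+l_{21}$. Lemma 3(a) gives
$$r=(1-l_{11}-l_{22}+h)^2+(a_{11}+a_{22}-2a_{12})(b_{11}+b_{22}-2b_{12}).$$
Expanding, we obtain
$$r-1=\Gamma+\delta_1+\delta_2+2h+\mathrm{Rem},\qquad\delta_i=a_{ii}b_{ii}-l_{ii}(1-l_{ii}),$$
where
$$\mathrm{Rem}=h(h-2l_{11}-2l_{22})-2a_{12}(b_{11}+b_{22})-2b_{12}(a_{11}+a_{22}-2a_{12}).$$

Let $\zeta=(|u_1|+|u_2|)(|v_1|+|v_2|)$ and $g=\mathbf 1\{\zeta\le t\}$. The exchange preserves the joint law, fixes $g$, and sends $r$ to $1/r$. Therefore
$$\mathbb E[g(r-1)]=\tfrac12\,\mathbb E[g(r+r^{-1}-2)]\ge0 .$$
Consequently,
$$\mathbb E\Gamma\ge\mathbb E[(1-g)\Gamma]-2\,\mathbb E[gh]-\mathbb E|\mathrm{Rem}|-2\,\mathbb E[g\delta_1]. \tag{4.6}$$

### 4.3 The four error terms

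We show that each of the four terms on the right of (4.6) is at least $-O(\nu\eta^3)$. We repeatedly use $|l_{ij}|\le|v_i||u_j|/2$ and
$$\mathbb E\zeta^2\le16\nu,\qquad\Pr(g=0)\le16\nu/t^2,\qquad\mathbb E[(1-g)\zeta]\le16\nu/t. \tag{4.7}$$

**The truncated part.** We have $\Gamma\ge-\zeta/2-2|l_{11}l_{22}|$. Sampling without replacement gives $\mathbb E|u_1|^2|u_2|^2\le2(\mathbb E|u_1|^2)^2$, and likewise for $v$. Thus $\mathbb E\,l_{11}^2l_{22}^2\lesssim\nu^2$. By (4.7), Cauchy–Schwarz and $\nu\le\theta$,
$$-\mathbb E[(1-g)\Gamma]\lesssim\frac{\nu+\nu^{3/2}}t\lesssim\nu\eta^3 .$$

**The term $h$.** By (4.2),
$$N(N-1)\,\mathbb E\,l_{12}=\mathbb E\Big[\Big(\sum_{j\le N}v_j\Big)^{\!\top}L\Big(\sum_{j\le N}u_j\Big)-\rho\Big]\le\tfrac12\ell\sqrt\nu .$$
Hence $\mathbb Eh\lesssim\sqrt\nu/n\le\nu/\sqrt p$. Since $|h|\le\zeta/2$, we get $\mathbb E[gh]\lesssim\nu/\sqrt p+\nu/t\lesssim\nu\eta^3$.

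**The remainder.** We have
$$|\mathrm{Rem}|\le\zeta|h|+2|a_{12}|(|v_1|^2+|v_2|^2)+4|b_{12}|(|u_1|^2+|u_2|^2).$$
From (4.1),
$$\sum_{i,j}l_{ij}^2\le\frac{sp}4,\qquad\sum_ja_{1j}^2\le s|u_1|^2,\qquad\sum_jb_{1j}^2\le|v_1|^2 .$$
Exchangeability and Cauchy–Schwarz now give
$$\mathbb E\,\zeta|h|\lesssim\sqrt\nu\,\frac{\sqrt{sp}}n=\frac\nu{\sqrt m},$$
$$\mathbb E|a_{12}||v_1|^2\lesssim\sqrt{\frac sn}\;\mathbb E|u_1||v_1|^2\le\frac\nu{\sqrt p},\qquad\mathbb E|b_{12}||u_1|^2\lesssim\frac{\mathbb E|v_1||u_1|^2}{\sqrt n}\le\frac\nu{\sqrt m}.$$
Thus $\mathbb E|\mathrm{Rem}|\lesssim\nu/\sqrt p\le\nu\eta^3$.

**The term $\delta_1$.** Let $C^\circ=C-v_1u_1^\top$, let $L^\circ$ be the corresponding matrix $L$, and put
$$\omega=v_1^\top L^\circ u_1,\qquad r_1=\frac{Z(C^\circ)}{Z(C)}=(1-l_{11})^2+a_{11}b_{11}.$$
Compute $Z(C^\circ-v_1u_1^\top)/Z(C)$ by Lemma 3(a) in two ways. Expanding around $C$ gives $1+4\delta_1$. Expanding around $C^\circ$ gives $1-4\omega r_1$. Hence
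$$\delta_1=-\omega r_1 .$$

Condition on which rows occupy positions $2,\dots,N$ in both lists. This fixes $L^\circ$. The vectors $u_1$ and $v_1$ are then independent, and each is uniform over $\ell+1$ remaining rows. By (4.1) and (4.2),
$$\mathbb E\omega^2\le\frac{sp}{4(\ell+1)^2}\le\frac\nu{\epsilon^2m},\qquad|\mathbb E\omega|\le\frac{\sqrt\nu}{2(\ell+1)}\le\frac\nu{\epsilon\sqrt p}.$$
Moreover $|\omega|\le\zeta/2$, and when $g=1$ we have $|r_1-1|\le\zeta+\frac54\zeta^2\le3t\zeta$. Therefore
$$|\mathbb E[g\delta_1]|\le|\mathbb E\omega|+\mathbb E[(1-g)|\omega|]+3t\,\mathbb E[\zeta|\omega|]\lesssim\frac\nu t+\frac{t\nu}{\epsilon\sqrt p}\lesssim\nu\eta^3 .$$

We have shown that $\mathbb E\Gamma\ge-O(\nu\eta^3)$. Since $n^2\nu\eta^3=np\eta$, inequality (4.5) yields
$$\mathbb Ef(\rho(C_N))\ge-O(np\eta). \tag{4.8}$$

### 4.4 From the quadratic to the efficiency

We first restore the pairs that were set aside. By Lemma 3(b) and (4.2),
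$$\mathbb E|\rho(C_n)-\rho(C_N)|\le\sqrt p\,\sqrt{2\ell\nu}\le2p\eta^3 .$$
By (4.3), $\operatorname{Var}\rho(C_n)\le4\theta p=4p^2\eta^{28}$. Since $|f'|\le3\theta n$, inequality (4.8) gives $f(\mathbb E\rho(C_n))\ge-O(np\eta)$.

Let $\mathcal G$ be the event $|\rho(C_n)-\mathbb E\rho(C_n)|\le p\eta^3$. Chebyshev's inequality gives $\Pr(\mathcal G^c)\le4\eta^{22}$. Put $\rho_*=\rho(C_*)$, which differs from $\rho(C_n)$ by at most one. On $\mathcal G$ we thus have $f(\rho_*)\ge-O(np\eta)$, that is,
$$\theta(p-\rho_*)\Big(1-\frac{\rho_*}m\Big)\ge\rho_*\Big(1-\frac{\rho_*}n\Big)-O(p\eta). \tag{4.9}$$

Suppose that $\mathcal G$ holds and $q>\eta$. Apply Jensen's inequality to the convex function $z\mapsto s/(s+z)$ and the eigenvalues of $M^{-1}$. This gives $\rho_*\ge p\,\theta q/(1+\theta q)$. Hence
$$\theta q\,(p-\rho_*)\le\rho_*,\qquad\rho_*\ge(1-\eta)p .$$
Multiplying (4.9) by $q/\rho_*$, we obtain
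$$1-\frac pm+\eta\ \ge\ 1-\frac{\rho_*}m\ \ge\ q\Big(1-\frac pn-O(\eta)\Big).$$
Because $p\le n/2$, it follows that $q\le\frac{1-p/m}{1-p/n}+O(\eta)$. This bound is trivial when $q\le\eta$, so it holds throughout $\mathcal G$.

Finally, (4.4) gives
$$\mathbb E[q\mathbf 1_{\mathcal G^c}]\le16(\mathbb E\Psi)^2\Pr(\mathcal G^c)+16\operatorname{Var}\Psi\lesssim\eta .$$
This proves Theorem 2, and with it Theorem 1. ∎

## 5. UNIFORM SAMPLING AND OTHER COHERENT MIXERS

We now prove part 1 of Theorem 3. From here on, constants may depend on $K,a_2,c,\gamma$. It suffices to treat arbitrary deterministic sequences of mixers, since random ones follow by conditioning.

Fix a machine and write $V=W_i^\top$ and $Q=VV^\top$. Let $\Delta_j$ indicate that row $j$ comes from the second component. Put
$$\lambda_j=1+(c-1)\Delta_j,\qquad\Lambda=\operatorname{diag}(\lambda_j),\qquad T=V^\top\Lambda V .$$
Define deterministic numbers $e,e_0>0$ by
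$$\mathbb E\operatorname{tr}\big[eT(I+eT)^{-1}\big]=p=\mathbb E\operatorname{tr}\big[e_0\Lambda(I+e_0\Lambda)^{-1}\big].$$
Since $T$ and $\Lambda$ have spectra in $[1,c]$, both numbers stay in a compact subset of $(0,\infty)$.

Put $x_j=e\lambda_j$ and $B=V(I+V^\top\operatorname{diag}(x_j)V)^{-1}V^\top$. A superscript $(j)$ means that $x_j$ is replaced by zero. All these matrices are positive semidefinite contractions. The number $y_j=B^{(j)}_{jj}$ is independent of $x_j$, and Sherman–Morrison gives
$$B_{jl}=\frac{B^{(j)}_{jl}}{1+x_jy_j}\quad\text{for all }l. \tag{5.1}$$

Let $(x,y)=(x_J,y_J)$ for a uniform index $J$, so that $x$ and $y$ are independent. Put $w=1/(1+xy)$ and $\sigma^2=\operatorname{Var}y$. By (5.1) and the definition of $e$,
$$n\mathbb E[xyw]=p,\qquad n\mathbb E[w]=n-p,\qquad n\mathbb E[yw]=m-p. \tag{5.2}$$

**Lemma 4.** *Under the assumptions of Theorem 3,*
$$\tau_i^F=\frac np\,\mathbb E[xw]+o_P(1),\qquad\tau_i^R=\frac e{e_0}+o_P(1).$$

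The proof is in Appendix A.3. Neither expression involves $\mu_2$, which explains the insensitivity to $\mu_2$ observed in the experiments of [14].

### 5.1 The loss is a variance

We claim that for both losses
$$\tau_i=\frac{n-p}{m-p}+d+o_P(1),\qquad\text{where }d\asymp\sigma^2. \tag{5.3}$$
For FE this follows from Lemmas 2 and 4 and (5.2), because $x$ is bounded and its variance is bounded below.

For RE, put $\phi(z)=\mathbb E\frac{z\lambda_1}{1+z\lambda_1}$ and $\psi(z)=\mathbb E\frac z{1+z\lambda_1}$. By (5.2),
$$\mathbb E\phi(ey)=\phi(e_0),\qquad\mathbb E\psi(ey)-\psi(e_0)=\frac{e(m-p)-e_0(n-p)}n .$$
Differentiation gives
$$\frac{\psi'(z)}{\phi'(z)}=\frac{1+\varrho(z)}{1+c\varrho(z)},\qquad\varrho(z)=\frac{a_2}{1-a_2}\Big(\frac{1+z}{1+cz}\Big)^2 .$$
This ratio has a strictly positive derivative. So $\psi\circ\phi^{-1}$ is smooth and strongly convex on the relevant compact interval. Its Jensen gap is comparable to $\operatorname{Var}\phi(ey)\asymp\sigma^2$, which proves (5.3).

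### 5.2 Coherence forces variance

We show that $\chi(Q)\lesssim\sigma^2$. Put $\bar y=\mathbb Ey$, and choose the constant $\bar x\in[e,ec]$ so that $k(z)=\mathbb E\frac{x-\bar x}{1+xz}$ vanishes at $\bar y$. By (5.1),
$$\mathbb E[(x_j-\bar x)B_{j\cdot}]=\mathbb E[k(y_j)B^{(j)}_{j\cdot}].$$
This row vector has norm $O(\mathbb E|y_j-\bar y|)$. We also have $B+Q\operatorname{diag}(x_j)B=Q$ and $QB=B$. Hence $\bar B=(1+\bar x)\mathbb EB$ satisfies
$$\|\bar B-Q\|_F^2\lesssim n\sigma^2. \tag{5.4}$$

*Diagonal entries.* By (5.1), $\mathbb EB_{jj}$ is within $\mathbb E|y_j-\bar y|$ of the constant $\mathbb E\frac{\bar y}{1+x\bar y}$. The mean of the $Q_{jj}$ is $1/K$, and the mean is their best constant approximation. So (5.4) gives $\sum_j(Q_{jj}-1/K)^2\lesssim n\sigma^2$.

*Off-diagonal entries.* For $l\ne j$,
$$y_j=B^{(jl)}_{jj}-\frac{x_l\,(B^{(jl)}_{jl})^2}{1+x_lB^{(jl)}_{ll}} .$$
Two applications of Sherman–Morrison give $|B_{jl}|\le|B^{(jl)}_{jl}|$. Therefore
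$$-\operatorname{Cov}(y_j,x_l)\gtrsim\mathbb E(B^{(jl)}_{jl})^2\ge(\mathbb EB_{jl})^2 .$$
The $x_l$ are independent, so Bessel's inequality gives $\sum_{l\ne j}(\mathbb EB_{jl})^4\lesssim\operatorname{Var}y_j$. Sum over $j$, and use (5.4) and the boundedness of the entries of $\bar B-Q$. This yields $\sum_{j\ne l}Q_{jl}^4\lesssim n\sigma^2$.

Thus the bounded quantity $d$ in (5.3) satisfies $d\gtrsim\chi(Q_i)$ for each machine. Substituting into either formula of Lemma 1 proves part 1 of Theorem 3. ∎

### 5.3 Mixers that fail

For a uniform partition, $Q_i$ is a coordinate projection, so $\chi=(K-1)/K^2$.

For $W=H_nD$, write $H_n=H_K\otimes H_m$, and let $h_i^\top$ be row $i$ of $H_K$. Then $Q_i=D(h_ih_i^\top\otimes I_m)D$. Each row has diagonal entry $1/K$ and exactly $K-1$ other nonzero entries, all equal to $\pm1/K$. Hence $\chi=(K-1)/K^4$. The shuffle after the transform is needed even though the original rows are i.i.d.

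More generally, suppose each row of $Q_i$ has at most $b\ge1$ nonzero off-diagonal entries. The identity $\sum_{l\ne j}Q_{jl}^2=Q_{jj}(1-Q_{jj})$ and Cauchy–Schwarz give $\chi\gtrsim1/b$. Such a mixer falls short of $E_*$ by at least a constant times $1/b$.

## 6. OPTIMALITY OF THE RANDOMIZED HADAMARD TRANSFORM

### 6.1 Small coherence suffices

By (5.3), part 2 of Theorem 3 follows once we show that $\chi(Q)\to0$ implies $\sigma^2\to0$. We reduce to alternating products, as Kunisky [10] does under an entrywise incoherence condition.

Put $F=Q-I/K$, $\xi_j=\Delta_j-a_2$, $\Xi=\operatorname{diag}(\xi_j)$ and $A_k=(F\Xi)^kF$. All these matrices are contractions. We prove by induction on $k$ that
$$\sum_j\mathbb E|(A_k)_{jj}|=o(n). \tag{6.1}$$
For $k=0$ the sum is at most $n\sqrt{\chi(Q)}$.

In this subsection, a superscript $(l)$ sets $\xi_l$ to zero. With $\mathbf e_l$ the $l$-th coordinate vector, telescoping gives
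$$A_{k-1}-A_{k-1}^{(l)}=\xi_l\sum_{r=0}^{k-2}A_r\,\mathbf e_l\mathbf e_l^\top A^{(l)}_{k-2-r}. \tag{6.2}$$
Let $Z_{lj}=(A^{(l)}_{k-1})_{lj}$ and $S_j=\sum_lF_{jl}\xi_lZ_{lj}$. By (6.2) and Cauchy–Schwarz in $j$,
$$\sum_j|(A_k)_{jj}-S_j|\le\sum_{r\le k-2}\sum_l|(A_r)_{ll}|.$$
The right side has expectation $o(n)$ by induction.

Since $Z_{lj}$ does not depend on $\xi_l$, for $h\ne l$ we have
$$\mathbb E[\xi_l\xi_hZ_{lj}Z_{hj}]=\mathbb E\big[\xi_l\xi_h(Z_{lj}-Z_{lj}^{(h)})(Z_{hj}-Z_{hj}^{(l)})\big].$$
Consequently,
$$\mathbb ES_j^2\le\sum_lF_{jl}^2\;\mathbb E\Big[Z_{lj}^2+\sum_{h\ne l}(Z_{lj}-Z_{lj}^{(h)})^2\Big].$$
For fixed $l$, telescoping in $\xi_h$ shows that the sum of the bracket over $j$ is at most
$$1+k\sum_{r\le k-2}\sum_h(A_r^{(l)})_{lh}^2\sum_j(A^{(lh)}_{k-2-r})_{hj}^2\le1+k^2 .$$
Since $\sum_{j,l}F_{jl}^4\le n\chi(Q)$, we conclude that
$$\sum_j\mathbb ES_j^2\le(1+k^2)\sum_l\max_jF_{jl}^2\le(1+k^2)\,n\sqrt{\chi(Q)} .$$
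This proves (6.1).

Now fix $\delta>0$. We have $B=Q(I+eQ\Lambda Q)^{-1}Q$. By Weierstrass approximation, $B$ is within $\delta$ in operator norm of a polynomial in $F$ and $\Xi$ with fixed degree and bounded deterministic coefficients.

The matrix $F^2$ is a combination of $I$ and $F$, and $\Xi^2$ is a combination of $I$ and $\Xi$. So the polynomial equals $\alpha I+\alpha'\Xi$ plus a combination of words $\Xi^iA_k\Xi^{i'}$ with $i,i'\in\{0,1\}$. By (6.1),
$$\frac1n\sum_j\mathbb E|B_{jj}-\alpha-\alpha'\xi_j|\le\delta+o(1).$$

Restrict the $j$-th expectation to the event $\Delta_j=0$, which is independent of $y_j$. On that event $B_{jj}=y_j/(1+ey_j)$. Thus $y/(1+ey)$ is within $O(\delta)+o(1)$ of a constant in $L^1$. The map $y\mapsto y/(1+ey)$ is bi-Lipschitz on $[0,1]$ and $\delta$ is arbitrary, so $\sigma^2\to0$. ∎

### 6.2 The coherence of the RHT

For $W=\Pi H_nD$, every diagonal entry of $Q_i$ equals $1/K$. Up to sign, an off-diagonal entry is a sum of $m$ draws without replacement from a population with equally many values $1/n$ and $-1/n$.

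Convex functions of such a sum have no larger expectation than under sampling with replacement [9, Theorem 4]. So the fourth moment of the entry is at most $3m^2/n^4$, and $\mathbb E\chi\le3/n$.

By Theorem 3, the procedure of [14] with equal weights has limiting efficiency $(1-K\gamma)/(1-\gamma)$, and no mixer with any weights does better.

## APPENDIX A. PROOFS OF THE LEMMAS

### A.1 Proof of Lemma 2

Put $P=(1+xy)(1+x'y')$ and $P'=(1+xy')(1+x'y)$, so that $P-P'=(x-x')(y-y')$. Symmetrizing in the two copies shows that the left side equals $-\frac12\mathbb E[(P-P')/P]$. Exchanging $y$ and $y'$ shows that it also equals $\frac12\mathbb E[(P-P')/P']$. The average of these two expressions is $\frac14\mathbb E[(P-P')^2/(PP')]$. ∎

### A.2 Proof of Lemma 3

The matrix $\begin{pmatrix}I&-C^\top\\C&I\end{pmatrix}$ has determinant $Z(C)$ and inverse $\begin{pmatrix}R&L^\top\\-L&\tilde R\end{pmatrix}$. Adding $vu^\top$ to $C$ is a rank-two update of this matrix. The determinant lemma gives
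$$\frac{Z(C+vu^\top)}{Z(C)}=\det\begin{pmatrix}1+v^\top Lu&-u^\top Ru\\v^\top\tilde Rv&1+v^\top Lu\end{pmatrix},$$
which is (a).

The function $\sigma\mapsto\sigma^2/(1+\sigma^2)$ is increasing and 1-Lipschitz on $[0,\infty)$, with values in $[0,1]$. Part (b) therefore follows from interlacing and from Mirsky's inequality $\sum_j|\sigma_j(C)-\sigma_j(C')|\le\|C-C'\|_*$. ∎

### A.3 Proof of Lemma 4

**The case $\mu_2=0$, $\Sigma=I$.** Given the labels, $S=V^\top X=T^{1/2}G$ with $G$ standard Gaussian. The spectrum of $S^\top S/n$ lies in a fixed compact subset of $(0,\infty)$ with probability tending to one.

Let $\hat e$ solve $\operatorname{tr}[\hat eT(I+\hat eT)^{-1}]=p$. The deterministic equivalent for elliptical designs [5, Theorem 4.1] states that, for any deterministic sequence $\Omega\succeq0$,
$$\operatorname{tr}[\Omega(S^\top S)^{-1}]=(\hat e+o_P(1))\,\frac{\operatorname{tr}\Omega}p. \tag{A.1}$$
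Changing one label changes $T$ by rank one. By the Efron–Stein inequality, $\operatorname{tr}[eT(I+eT)^{-1}]=p+O_P(\sqrt n)$. This trace has derivative of order $n$ in $e$, so $\hat e=e+o_P(1)$.

Next let $P=S(S^\top S)^{-1}S^\top$, and work in an eigenbasis of $T$ with eigenvalues $t_j$. Given the labels, $P$ has diagonal expectation by sign symmetry. Its diagonal entries are $P_{jj}=t_jq_j/(1+t_jq_j)$, where $q_j=g_j^\top(S_{-j}^\top S_{-j})^{-1}g_j$, the vector $g_j$ is row $j$ of $G$, and $S_{-j}$ omits row $j$. By (A.1), $q_j=e+o_P(1)$, with error probabilities uniform in $j$.

Replacing one column of $G$ changes $P$ by rank at most two. So Efron–Stein gives, for any bounded matrix $A$ determined by the labels,
$$\operatorname{tr}(AP)=\operatorname{tr}[A\,eT(I+eT)^{-1}]+o_P(n). \tag{A.2}$$

Gaussian conditioning gives $X=\Lambda VT^{-1}S+X'$. Given the labels, $X'$ is independent of $S$ and has i.i.d. centered Gaussian columns with covariance $\Lambda-\Lambda VT^{-1}V^\top\Lambda$. Given also $S$, the variable $\operatorname{tr}M_i^{-1}=\|X(S^\top S)^{-1/2}\|_F^2$ has variance $O_P(1)$ and mean
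$$\operatorname{tr}(T^{-1}V^\top\Lambda^2VT^{-1}P)+\operatorname{tr}(\Lambda-\Lambda VT^{-1}V^\top\Lambda)\operatorname{tr}(S^\top S)^{-1}.$$
By (A.1), (A.2) and (5.1), this equals, up to $o_P(n)$,
$$e\operatorname{tr}\Lambda-e^2\operatorname{tr}(\Lambda^2B)=\sum_j\frac{x_j}{1+x_jy_j}.$$
The left side changes by $O(1)$ when one label changes. It therefore equals $n\mathbb E[xw]+o_P(n)$.

**General $\mu_2$ and $\Sigma$.** Whitening and rotating, write $X=X_0O\Sigma^{1/2}$ with $O$ orthogonal and $X_0=[z,X_2]$. The $p-1$ columns of $X_2$ follow the centered model. The first column is $z=\Lambda^{1/2}g+\alpha\Delta$, where $g$ is standard Gaussian and $\alpha=|\Sigma^{-1/2}\mu_2|$. Put $\hat z=z/(1+\alpha)$ and $\hat X=[\hat z,X_2]$.

The entries of $\hat z$ are i.i.d., with variance bounded below and bounded fourth moment. So $\hat z^\top Q\hat z$ has mean $\gtrsim n$ and variance $O(n)$. Given $z$ and the labels, the column space of $V^\top X_2$ is the image under $T^{1/2}$ of a uniform subspace of dimension $p-1$. Its distance from $V^\top\hat z$ is therefore $\gtrsim\sqrt n$ with probability tending to one. Together with the singular value bounds for $X_2$ and $V^\top X_2$, this gives, with probability tending to one,
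$$\|\hat X\|\lesssim\sqrt n,\qquad\sigma_{\min}(V^\top X_0)\ge\sigma_{\min}(V^\top\hat X)\gtrsim\sqrt n .$$

The spectrum of $M_i$ depends only on the column space of $X$, so $\lambda_{\min}(M_i)\gtrsim1$. By interlacing, deleting the column $z$ changes $\operatorname{tr}M_i^{-1}$ by $O_P(1)$. This proves the formula for $\tau_i^F$.

By block inversion, $(X_0^\top QX_0)^{-1}$ equals $0\oplus(X_2^\top QX_2)^{-1}$ plus a positive semidefinite rank-one matrix of norm $O_P(1/n)$. Apply (A.1) to the lower-right block of $O\Sigma^{-1}O^\top$, and use $\|\Sigma^{-1}\|=o(\operatorname{tr}\Sigma^{-1})$. We obtain
$$\operatorname{tr}(X^\top QX)^{-1}=(e+o_P(1))\,\frac{\operatorname{tr}\Sigma^{-1}}p .$$
The same argument with $V=I_n$ gives $e_0$ in place of $e$. Taking the ratio proves the formula for $\tau_i^R$. ∎

## REFERENCES

[1] G. W. Anderson and B. Farrell. *Asymptotically liberating sequences of random unitary matrices*. Adv. Math. 255 (2014).

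[2] B. Au, G. Cébron, A. Dahlqvist, F. Gabriel and C. Male. *Freeness over the diagonal for large random matrices*. Ann. Probab. 49 (2021).

[3] P. Diaconis and M. Shahshahani. *Generating a random permutation with random transpositions*. Z. Wahrsch. Verw. Gebiete 57 (1981).

[4] E. Dobriban and S. Liu. *Asymptotics for sketching in least squares regression*. arXiv:1810.06089.

[5] E. Dobriban and Y. Sheng. *Distributed linear regression by averaging*. arXiv:1810.00412.

[6] E. N. Epperly and R. J. Webber. *Sharp analysis of sketched least squares and randomized low-rank approximation*. arXiv:2605.19096.

[7] M. Haikin, R. Zamir and M. Gavish. *Frame moments and Welch bound with erasures*. arXiv:1801.04548.

[8] O. Heinävaara. *Convolution comparison measures*. arXiv:2602.10373.

[9] W. Hoeffding. *Probability inequalities for sums of bounded random variables*. J. Amer. Statist. Assoc. 58 (1963).

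[10] D. Kunisky. *Generic MANOVA limit theorems for products of projections*. arXiv:2301.09543.

[11] J. Lacotte, S. Liu, E. Dobriban and M. Pilanci. *Optimal iterative sketching methods with the subsampled randomized Hadamard transform*. NeurIPS, 2020.

[12] A. W. Marcus, D. A. Spielman and N. Srivastava. *Interlacing families IV: Bipartite Ramanujan graphs of all sizes*. FOCS, 2015.

[13] J. Mourtada. *Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices*. arXiv:1912.10754.

[14] Z. Zhang and Y. Yang. *The merits of Randomized Hadamard Transform in distributed regression via sampled machines*. 2025.

## B. DISCUSSION

Theorem 1 concerns the regression function, and it cannot be extended to the coefficient loss for all distributions. Let each row be, with equal probability, either $(g/n,0,\dots,0)$ or $(0,g')$, where $g\sim\mathcal N(0,1)$ and $g'\sim\mathcal N(0,I_{p-1})$. Take $K$ fixed and $p/n\to\gamma\in(0,1/(2K))$. Under a uniform partition the first coordinate dominates every trace. The local inverse traces are $(2K+o_P(1))n$ and the global one is $(2+o_P(1))n$. So RE tends to one, which exceeds the limit of $E_*$.

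We have not optimized the exponent $1/30$. Theorem 1 identifies the best efficiency up to an error that vanishes as $p\to\infty$, uniformly in all other parameters. It does not resolve the loss $1-E_*$ when that loss is itself below $p^{-1/30}$. We do not know whether the error can be reduced to $O(1/p)$, the order of the error in our bound for the Haar mixer.
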